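# Pareto optimal motion planning for unit-speed discs among curved walls: universality and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies identical disc robots with bounded speed and no inertia. They move in a planar workspace bounded by algebraic arcs and may touch the walls and each other. We characterize the part of the Pareto front of arrival times on which one designated robot suffers no delay. For rational data, the bounded sets that occur are exactly the sets of minimal points of compact effectively closed sets, up to scaling, translation and extra constant coordinates. As a consequence, for one fixed workspace and team, it is undecidable whether the robots can reach their goals from a given start by a given deadline. There is also an instance whose Pareto front no algorithm can approximate in Hausdorff distance. If one robot must keep a constant velocity until it arrives, then feasibility itself is undecidable and the minimal arrival time can be a noncomputable number. The constructions rely on curved walls and zero clearance.

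**Index terms:** robotic motion planning, multi-robot coordination, Pareto optimality, computability

## I. Introduction

Multi-robot motion planning is known to be expensive, but its basic form can be solved. Schwartz and Sharir [2] showed that the existence of a collision-free motion is decidable for any number of robots in a semialgebraic workspace. The problem is PSPACE-hard already for translating rectangles [3].

Less is known when arrival times matter. Minimizing the makespan, i.e., the last arrival time, is NP-hard on grids [4] and for two squares among obstacles [5]. For translating squares in convex domains, exact algorithms follow from the fact that an optimal motion needs to visit each convex cell of the configuration space only once [6]. For a constant number of squares or discs among polygons, there is a bicriteria approximation scheme for total length [7]. Planning with bounded speed among moving obstacles is PSPACE-hard in three dimensions [8]. To our knowledge, it has not been settled whether time-optimal planning for discs admits an exact algorithm at all.

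When each robot cares about its own arrival time, the solution is a Pareto front. Ghrist and LaValle [9] proved that the front is finite for robots on fixed roadmaps with pairwise collisions. Zhao and Zhu [1] treated general dynamics and workspaces by set-valued numerical analysis [10]. Their algorithm approximates the epigraphical profile, i.e., the region above the front. They give no convergence rate, and they support its anytime behavior by experiments. This raises three questions. Which fronts can occur? Can the front itself be approximated? Can an algorithm tell how far it is from optimal?

Undecidability is known for richer models, including piecewise constant vector fields [11], constant-rate multi-mode systems [12], and task and motion planning with arbitrary semialgebraic constraints [13]. In these models the program can be written into the dynamics, the actions, or a high-dimensional constraint set. Here the robots are identical planar single integrators that interact only by contact.

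*Contribution statement:* We prove a universality theorem for unit-speed discs in planar semialgebraic workspaces, with contact allowed. The trade-offs that remain when one robot has absolute priority can be prescribed by an arbitrary effectively closed compact set. It follows that exact time-optimal planning is undecidable and that the front cannot be approximated in general. Once one robot is unable to slow down, the epigraphical profile cannot be approximated with a certified error either. The main new device is a rewritable memory built from the speed limit alone.

Several ingredients are borrowed. We use counter machines [14] and run infinitely many steps in finite time, as in [15]. Encoding variables by small shifts of tightly packed pieces is in the spirit of [16], and the linearization of disc contacts is standard in rigidity theory [17]. Characterizing a dynamical quantity by a computability condition follows the example of [18].

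## II. Problem Formulation

Consider robots $0,\dots,N-1$, each a disc of diameter $1$, in a compact workspace $W\subset\mathbb R^2$. Let $\mathcal B$ be the closed unit disc and $\|\cdot\|$ the Euclidean norm. The free region and the safety region are
$$X^F=\{p: p+\tfrac12\mathcal B\subseteq W\},\qquad \mathbf S=\{x\in (X^F)^N:\|x_i-x_j\|\ge1\ \text{for } i\ne j\}.$$
A *motion* is a Lipschitz map $x(\cdot):[0,\infty)\to\mathbf S$ with $\|\dot x_i\|\le1$ almost everywhere for each $i$.

Robot $i$ has a goal region $X_i^G$. A vector $t\in\mathbb R^N_{\ge0}$ is *achievable* from $x$ if some motion starting at $x$ has $x_i(s)\in X_i^G$ for all $s\ge t_i$ and all $i$. The set $E(x)$ of achievable vectors is the epigraphical profile. Write $\mathcal E(A)$ for the set of minimal points of $A$ in the componentwise order. The Pareto front is $\varTheta^*(x)=\mathcal E(E(x))$.

Let $T$ be the distance from $x_0$ to $X_0^G$. Every achievable vector has $t_0\ge T$. The *priority face*
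$$\varTheta_0^*(x)=\{(t_1,\dots,t_{N-1}):(T,t_1,\dots,t_{N-1})\in\varTheta^*(x)\}$$
consists of the Pareto optimal outcomes in which robot $0$ is not delayed.

This is the problem of [1] for single integrators, stated in terms of trajectories. Unlike [1], we do not keep goal regions away from the free regions of other robots.

## III. Assumptions and Notations

**Assumption III.1.** The workspace and the goal regions are compact semialgebraic sets defined with rational coefficients. The initial configuration is rational.

A set $P\subseteq\mathbb R^k$ is *effectively closed* if a program enumerates open rational boxes whose union is its complement. Such a set is always given by this program. For $k=0$, the set is a point or is empty. A real number is *left-computable* if it is the supremum of a computable sequence of rationals. Every interval contains left-computable numbers that are not computable [19].

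We write $|\cdot|$ for the maximum norm, and put
$$e_2=(0,1),\qquad \mathbf a=(3/5,4/5),\qquad \mathbf a^\perp=(-4/5,3/5).$$
Constants in $O(\cdot)$ depend only on the fixed construction and on constants named in the hypotheses. They never depend on the input, the time, or the step number.

## IV. Construction Statement and Main Results

### A. Construction statement

The robots form a tightly packed mechanism, and each stays near a home position. Robot $0$ starts at distance $T$ from home. If it is not delayed, its distance from home equals the remaining time $\tau$, so it serves as a clock.

A number $\zeta$ is stored by two robots that follow a curved path at almost full speed, one shifted forward and the other backward in proportion to $\zeta$. Changing $\zeta$ appreciably would force one of them to exceed the speed limit. When the mechanism releases them from the curve, they can take a chord. The time saved allows $\zeta$ to be rewritten.

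Two banks of such registers take turns holding the configuration of a nondeterministic machine, and step $n$ takes place at $\tau=16^{-n}T$. Robot $0$ can therefore arrive on time only if the machine runs forever. The machine guesses a point of $P$ and checks it indefinitely. Meanwhile it keeps robots $1,\dots,k$ away from their goals by distances that encode this point.

### B. Main results

**Theorem IV.1.** *For every $k\ge0$ there are $N>k$, a workspace $W$ as in Assumption III.1, and a rational $b\in\mathbf S$ with the following property. From any effectively closed $P\subseteq[3/2,2]^k$ one can compute a rational $x\in\mathbf S$, with $T=\|x_0-b_0\|>0$ rational, such that:*

*(a) For every $r\in P$ there is a motion from $x$ in which robot $j$ stays at $b_j$ from time $Tr_j$ on, for $1\le j\le k$, and every other robot $i$ stays at $b_i$ from time $T$ on.*

*(b) For every motion from $x$ in which robot $0$ stays at $b_0$ from time $T$ on, there is $r\in P$ such that, for $1\le j\le k$, robot $j$ is away from $b_j$ throughout $[T,Tr_j)$.*

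**Corollary IV.1 (priority faces).** *In Theorem IV.1, take $X_i^G=\{b_i\}$ for $i\le k$ and $X_i^G=X^F$ for $i>k$. Then*
$$\varTheta_0^*(x)=T\,\mathcal E(P)\times\{0\}^{N-k-1}.$$
*Conversely, under Assumption III.1 with $T$ rational, every bounded priority face equals $\mathcal E(P)$ for some compact effectively closed $P$.*

For example, a priority face can be a Cantor set.

**Corollary IV.2 (identical robots).** *Among instances satisfying Assumption III.1, the following hold.*

1. *There are a fixed team, workspace and goal configuration for which this problem is undecidable: given a rational start and a rational deadline, can all robots arrive by the deadline? It is many-one equivalent to the complement of the halting problem.*
2. *There is an instance for which $\max\{t_1:t\in\varTheta^*(x)\}$ is not computable. Hence no algorithm approximates $\varTheta^*(x)$ by finite rational sets to any requested Hausdorff distance. The same holds for its bounded image under the transform $t_i\mapsto1-e^{-t_i}$ used in [1].*
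3. *There is an instance in which robot $0$ can arrive without delay, but not along any computable motion.*

**Corollary IV.3 (one robot cannot slow down).** *In the instances of Theorem IV.1, take the goals $X_i^G=\{b_i\}$. Require robot $0$ to move with the constant velocity $-\mathbf a$ until it reaches $b_0$, where it stops.*

1. *For $k=0$, the existence of a collision-free motion is undecidable.*
2. *For $k=1$ and any left-computable $\omega\in[3/2,2]$, there is a start from which the minimal arrival time of robot $1$ is $T\omega$. If $\omega$ is not computable, no computable sequence of rational estimates converges to $T\omega$ with a computable error bound tending to zero. Moreover, no computable sequence of achievable rational deadlines for robot $1$ converges to $T\omega$.*

### C. Discussion

Corollary IV.2 shows that convergence of epigraphical profiles cannot in general be upgraded to certified approximation of the front. Corollary IV.3 rules out a general anytime planner whose reported deadlines are always achievable and converge to the optimum.

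The absence of a rate in [1], [10] is also unavoidable. Regard the team in Corollary IV.3(1) as one robot in $\mathbb R^{2N}$, with state constraint $\mathbf S$ and target $\{x_0=b_0\}$. Its velocity set is constant, compact and convex, and the condition of [1] on other robots' goals is vacuous. Its minimal time is either $T$ or $+\infty$, and no algorithm can tell which.

Our results have limits. For identical robots, undecidability concerns an exact deadline and does not exclude approximating the makespan (Remark V.1). The instances have no clearance, and $N$ is large. Some curvature is necessary. For translating polygons among polygons, $\mathbf S$ is a finite union of convex polyhedra, so the straightening argument of [6] and Tarski's theorem [20] decide the makespan problem.

## V. Analysis

The proof of Theorem IV.1 has three steps.

*Step 1:* disc contacts can enforce a prescribed inequality up to a quadratic error.

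*Step 2:* the speed limit can store numbers of order $\tau^{3/2}$, which dominate that error.

*Step 3:* a single inequality forces the stored numbers to follow a run of a machine.

This section gives the statements. Their proofs are in Section VI.

### A. Enforcing an inequality

Let $\xi$ be a vector made of planar vectors $p_0,p_1,\dots$, called *runners*, and of scalars that include $o=(o_0,\dots,o_k)$. An *expression* is a function built from the coordinates of $\xi$ by rational linear combinations and the maps $v\mapsto|v|^\alpha$ with $\alpha\in\{1,\frac54,\frac32,2\}$. Maxima and minima of expressions are expressions. Let $w=(w_1,\dots,w_k)$ be further planar vectors. The *displacement* of robot $i$ is $\Delta_i=x_i-b_i$.

**Theorem V.1.** *For every expression $G$ there are $N$, a rational $b$ and a constant $C$ such that, for every sufficiently small rational $\delta>0$, some workspace as in Assumption III.1 has the properties below. Call $(\xi,w)$ exact if $|\xi|\le\delta/C$, $G(\xi)\le0$, and for all $j$,*
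$$\|w_j\|=1,\qquad \|w_j-e_2\|\le\delta/C,\qquad w_j\cdot(o_0,o_j)\le0 .$$

*(a) Each exact pair has a configuration $X(\xi,w)\in\mathbf S$, and $X(0,(e_2,\dots,e_2))=b$. This configuration is rational and can be computed when $\xi$, $w$ and all subexpressions of $G$ have rational values. A Lipschitz path of exact pairs is mapped to a motion if each coordinate of $\xi$ has speed at most $7/8$, and each runner and each $w_j$ has speed at most $1$.*

*(b) The map $X$ has a rational affine left inverse $x\mapsto(\xi,w)$. Under it, each runner is the displacement of a robot, $p_0=\Delta_0$, and $w_j=e_2+\Delta_j$. Along every motion that starts in the image of $X$,*
$$|\xi|\le4\delta,\quad \|w_j-e_2\|\le2\delta,\quad G(\xi)\le C|\xi|^2,\quad w_j\cdot(o_0,o_j)\le C|\xi|^2,$$
*and $\|w_j\|=1$ whenever $\xi=0$.*

### B. Memory from the speed limit

Define the curve
$$\Gamma(\tau)=\big(\tau-\tfrac13\tau^{3/2}-\tfrac14\tau^2\big)\mathbf a+\tfrac45\tau^{5/4}\mathbf a^\perp,\qquad 0\le\tau\le1 .$$
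Its derivative $\Gamma'=(1-\frac12\sqrt\tau-\frac12\tau)\mathbf a+\tau^{1/4}\mathbf a^\perp$ satisfies
$$\|\Gamma'\|^2=1-\tau+\tfrac14\tau(1+\sqrt\tau)^2\in[1-\tau,1].\tag{1}$$

The first lemma says that a stored number is held.

**Lemma V.1.** *Fix $\mu>0$. On $[\tau',\tau'']\subset(0,1]$, let $p^+$ and $p^-$ be $1$-Lipschitz, and let $\zeta(\tau)=O(\tau^{3/2})$ satisfy*
$$p^\pm(\tau)=\Gamma(\tau)\pm\mu\zeta(\tau)\mathbf a+O(\tau^2).$$
*Then $\zeta(\tau'')-\zeta(\tau')=O(\tau''^2)$.*

The second provides the time needed to rewrite it.

**Lemma V.2.** *There is $\kappa>0$ such that, for $0<\tau\le1$ and $\tau'=4^{-2/3}\tau$,*
$$\|\Gamma(\tau)-\Gamma(\tau')\|\le\tau-\tau'-\kappa\tau^{3/2}.$$

### C. Simulating a machine

A *machine* has states $1,\dots,Q$, nonnegative integer counters $\nu_1,\dots,\nu_L$, outputs $u_1,\dots,u_k\in[0,1]$, and finitely many rules. A rule leads from one state to another and does one of the following:

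- increments a counter;
- decrements a counter, provided it is positive;
- checks that a counter is zero;
- clears an output, setting it to $0$;
- replaces an output $u_j$ by $u_j/2$ or by $(u_j+1)/2$;
- *emits* $(u_1,\dots,u_k)$, leaving counters and outputs unchanged.

Several rules, or none, may apply to a configuration. On input $e\in\mathbb N$, the machine starts in state $1$ with $\nu_1=e$ and everything else zero.

**Lemma V.3.** *For each $k$ there is a machine, with a unique and non-emitting first rule, that has the following property. From an integer $m\ge1$ and an effectively closed $P\subseteq[3/2,2]^k$, one can compute an input $e$ such that, with $T=16^{-e-m}$:*

1. *Every infinite run determines a point $r\in P$, computable from its sequence of states. Every point of $P$ arises in this way.*
2. *Such a run emits infinitely often and clears all outputs between consecutive emissions. The emitted values of $u_j$ are at most $\tan(T(r_j-1))$ and converge to this number.*

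Fix this machine. A *bank* is a vector of scalar registers
$$Z=(\lambda,\lambda',q,z_1,\dots,z_L,u_1,\dots,u_k).$$
The *code* of a machine configuration has $\lambda=\lambda'=1$, $q$ equal to the state, $z_l=2^{-\nu_l}$, and $u_j$ equal to the outputs. Its entries lie in $[0,Q]$.

A rule $R$ from state $i$ to state $i'$ acts on codes by a linear map $A_R$. This map sets $q$ to $i'\lambda$ and changes at most one other register, by
$$z_l\mapsto z_l/2,\quad z_l\mapsto2z_l,\quad u_j\mapsto0,\quad u_j\mapsto u_j/2,\quad\text{or}\quad u_j\mapsto(u_j+\lambda)/2 .$$
The rule's precondition is $\beta_R(Z)\le0$. Here $\beta_R=2z_l-\lambda$ for a decrement, $\beta_R=\lambda-z_l$ for a zero check, and $\beta_R=0$ otherwise. Let $B_RZ=(\lambda,u_1,\dots,u_k)$ if $R$ emits, and $B_RZ=0$ otherwise.

The vector $\xi$ consists of the runner $p_0$, the scalars $o$, two banks numbered $0$ and $1$, and two runners $p_\zeta^\pm$ for each register $\zeta$ of each bank. Fix a rational $\mu\in(0,\kappa/(4Q)]$ and put
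$$\tau=|\mathbf a\cdot p_0|,\qquad c=\tau^{3/2}.$$
For a bank $Z$, with $\bar Z$ the other bank, define
$$H(Z)=\max_{\zeta\in Z,\,\pm}\big|p^\pm_\zeta-\Gamma(\tau)\mp\mu\zeta\mathbf a\big|,$$
$$J(Z)=\min_R\max\{|q-i\lambda|,\ \beta_R(Z),\ |64\bar Z-A_RZ|,\ |o-B_RZ|\},$$
where $i$ is the state that $R$ leaves. Let $G$ be the maximum, over both banks, of
$$|\xi|-2\tau,\qquad |Z|-16Qc,\tag{2}$$
$$\min\{4c-\lambda,\ 256\lambda'-c,\ H(Z)\},\tag{3}$$
$$\min\{2c-\lambda,\ 2\lambda'-c,\ J(Z)\}.\tag{4}$$
Then $G$ is an expression. The inequality $G\le0$ ties a bank to its runners while $\lambda/4<c<256\lambda'$. It also requires the other bank to contain a successor configuration while $\lambda/2<c<2\lambda'$.

For $T=16^{-e-m}$, put $\tau_n=16^{-n}T$ and $c_n=\tau_n^{3/2}$, so that $c_{n+1}=c_n/64$. Write $Z_n^*$ for the code of the $n$th configuration of a run on input $e$. The codes $Z_0^*$ and $Z_1^*$ do not depend on the run. Define the initial vector $\xi^e$ by taking $p_0=T\mathbf a$, $o=0$, the banks equal to $c_0Z_0^*$ and $c_1Z_1^*$, and $p_\zeta^\pm=\Gamma(T)\pm\mu\zeta\mathbf a$.

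In the next two lemmas, paths are parametrized by the remaining time $\tau$.

**Lemma V.4.** *For sufficiently large $m$ and every $e$, each infinite run on input $e$ gives a Lipschitz path $\xi(\tau)$, $0\le\tau\le T$, with*
$$\xi(T)=\xi^e,\qquad \xi(0)=0,\qquad p_0=\tau\mathbf a,\qquad G(\xi)\le0.$$
*The path obeys the speed bounds of Theorem V.1(a). At all times, $o$ is a nonnegative combination of vectors $(1,u)$ with $u$ emitted by the run.*

**Lemma V.5.** *For every $C'$, the following holds for sufficiently large $m$ and every $e$. Let $\xi(\tau)$ be continuous on $(0,T]$, with $1$-Lipschitz runners, and suppose*
$$\xi(T)=\xi^e,\qquad p_0=\tau\mathbf a,\qquad G(\xi)\le C'\tau^2.$$
*Then there is an infinite run on input $e$ whose $n$th state is within $1/10$ of $q(\tau_n)/c_n$, where $q$ is read from bank $n\bmod2$. Along its emitting steps $n$,*
$$o_0(\tau_n)\ge c_n/2,\qquad o_j(\tau_n)/o_0(\tau_n)-u^*_{j,n}=O(\sqrt{\tau_{n'}}),$$
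*where $n'$ is the last earlier step that cleared $u_j$, or $0$ if there is none.*

## VI. Proofs

### A. Preliminary

**Lemma VI.1.** *Under Assumption III.1, $E(x)$ is effectively closed. The rational vectors outside $E(x)$ can be enumerated, uniformly in the instance.*

*Proof.* The set $E(x)$ is closed by the Arzelà–Ascoli theorem. By the same theorem, a rational $t\ge0$ is achievable if and only if, for every $n\ge1$, there are $x^0=x,x^1,\dots,x^M\in\mathbf S$, with $M=\lceil n\max_it_i\rceil$, such that
$$\|x_i^{l+1}-x_i^l\|\le1/n,\qquad x_i^l\in X_i^G\ \text{ whenever } l/n\ge t_i .$$
For each $n$ this is decidable [20], so the unachievable rational vectors can be enumerated. Since $E(x)$ is closed and upward closed, its complement is the union of the open orthants below these vectors. ∎

The next lemma confines each robot to a prescribed convex set by physical walls. Let $b_0,\dots,b_{N-1}$ have pairwise distances at least $1$, and say that $i$ and $j$ *touch* if $\|b_i-b_j\|=1$. A unit vector is *clear* for $i$ if it makes an angle of at least $20^\circ$ with $b_j-b_i$ for every $j$ touching $i$. A *pen* for $i$ is a closed set $K_i\ni0$ that is convex near $0$ and whose outer unit normals near $0$ are all clear. The whole plane is a pen.

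**Lemma VI.2.** *Given pens $K_i$ and a sufficiently small $\delta>0$, let*
$$W=\bigcup_i\big(b_i+(K_i\cap\delta\mathcal B)+\tfrac12\mathcal B\big).\tag{5}$$
*Then $b_i+(K_i\cap\delta\mathcal B)\subseteq X^F$. Every continuous path in $X^F$ that starts in this set stays in $b_i+(K_i\cap2\delta\mathcal B)$.*

*Proof.* The inclusion is immediate. There is $\varepsilon>0$ such that $b_i+v/2$ is at distance at least $\frac12+\varepsilon$ from every other $b_j$ whenever $v$ is clear for $i$. Let $4\delta<\varepsilon$, and suppose $b_i+\Delta\in X^F$ with $\|\Delta\|\le3\delta$.

For clear $v$, the point $b_i+\Delta+v/2$ lies in $W$, and it can lie only in the $i$th set of (5). Hence
$$v\cdot\Delta\le\max\{v\cdot z:z\in K_i\cap\delta\mathcal B\}.\tag{6}$$
If $\Delta\notin K_i$, the outer normal pointing from the nearest point of $K_i$ to $\Delta$ violates (6). So $\Delta\in K_i$.

Contact directions are at least $60^\circ$ apart, so every direction is within $20^\circ$ of a clear one. Thus (6) gives $\|\Delta\|\cos20^\circ\le\delta$, and so $\|\Delta\|\le2\delta$. The claim follows by continuity. ∎

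### B. Enforcing an inequality

*Proof of Theorem V.1.*

**Reduction to two kinds of inequality.** Consider circuits whose inputs are the coordinates of $\xi/2$ and whose gates are
$$y'=\beta y\ \ (\beta\in\mathbb Q,\ |\beta|\le1),\qquad y'=\psi(y):=|y|^\alpha/4,\qquad y_2=(y_1+y_3)/2 .$$
By induction, such a circuit computes a positive rational multiple of each subexpression of $G$. For a linear combination, scale both arguments and average. For a power, first reduce the multiple to a power of $1/16$. Near $\xi=0$, every circuit variable is a $\frac12$-Lipschitz function of $\xi$ in the maximum norm, and it vanishes at $0$.

We express the gates by inequalities of the forms
$$f_1(y)+f_2(y')\le0,\tag{7}$$
$$2y_2\le y_1+y_3.\tag{8}$$
A scaling gate is two linear inequalities (7). A power gate is the pair $\psi(y)-y'\le0$ and $-\psi(y)^2+y'^2\le0$. An average is (8) for its three variables together with (8) for their negatives, which are supplied by scaling gates. A last inequality (7), with $f_1(y)=y$ and $f_2=0$, says that the circuit output is nonpositive.

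Each function $f$ used in (7) vanishes at $0$. Near $0$ it is $1$-Lipschitz, and $f(y)+y^2/2$ is convex.

**Variables.** Each circuit variable is represented by a *belt*. This is a directed closed polygon with axis-parallel sides and integer vertices, with a robot's home at every integer point on it. Each side has a unit direction $d$ and a gain $\gamma\in\{1,2\}$. Two sides may cross at right angles, sharing one robot. Unless a gadget below specifies otherwise, the pens are:

- the line $\mathbb Rd$ in the interior of a side;
- the line $\mathbb R(\gamma d+\gamma'd')$ at the corner between two sides;
- the plane at a crossing.

The *reading* of a robot on a side is $d\cdot\Delta/\gamma$. The two readings of a corner robot agree.

**Gadgets.** We use four gadgets, described in local coordinates. Horizontal sides in them point right, and gains are $1$ unless stated.

*Runner.* The belt of the runner's first coordinate has a side of gain $2$ at height $0$. The belt of its second coordinate arrives from the left at height $-2$, goes from $(0,-2)$ to $(0,2)$ with gain $2$, and leaves to the right. The runner is the displacement of the robot at the crossing $(0,0)$. For $p_0$, this is robot $0$.

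*Inequality (7).* The belts of $y$ and $y'$ pass at heights $0$ and $2$. The robots at $(0,0)$ and $(0,2)$ have the pens
$$\{(\eta,h):h\ge\eta^2/2+f_1(\eta)\},\qquad\{(\eta',h'):h'\le-\eta'^2/2-f_2(\eta')\}.$$
A spacer robot at $(0,1)$ has the vertical line as its pen.

*Inequality (8).* The belts of $y_1,y_2,y_3$ pass at heights $-12,0,12$. The robot at $(0,0)$ has the plane as its pen. The segments from $(0,0)$ to $(5,\pm12)$ have length $13$. Put twelve robots at unit spacing in the interior of each, with the line parallel to the segment as their pen.

*Output $j$.* The belts of $o_j/2$ and $o_0/2$ pass at heights $0$ and $2$, with a spacer at $(0,1)$ as above. The robot at $(0,0)$ has the pen $\{(\eta,h):h\ge\eta\}$, and the robot at $(0,2)$ has the plane. Robot $j$ has its home at $(0,3)$ and the pen $\{\Delta:\|e_2+\Delta\|\le1\}$.

**Layout.** Stack the gadgets far apart along the vertical axis, using even vertical offsets. Each occurrence of a variable has a lead entering from the left and a lead leaving to the right. Order the occurrences of each variable cyclically. Join each outgoing lead to the next incoming lead by going right, up, left above all gadgets, down, and right. Give each such connection its own two columns and its own top row, all at even coordinates and far from the gadgets. These new sides have gain $1$.

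Sides now meet only at corners and at perpendicular crossings. Two sides of gain $2$ meet only at a runner. Since all rows and columns are even, two belt robots touch only if they are consecutive on a side. A slanted chain touches belts only at its ends, because the next nearest belt robot is at distance $\sqrt{208}/13>1$.

All the listed sets are pens. The smallest angle between a normal and a contact direction is $\arctan(5/12)>20^\circ$, attained at $(5,\pm12)$. Let $b$ consist of the homes, and define $W$ by (5). For small $\delta$, robots that do not touch at home cannot collide.

Let $D$ be the largest Euclidean norm of a displacement among robots other than $1,\dots,k$. If two of these robots $i,i'$ touch and $d=b_{i'}-b_i$, then
$$\|x_{i'}-x_i\|^2=1+2d\cdot(\Delta_{i'}-\Delta_i)+\|\Delta_{i'}-\Delta_i\|^2 .$$
Therefore
$$d\cdot\Delta_i\le d\cdot\Delta_{i'}\ \Longrightarrow\ \|x_{i'}-x_i\|\ge1\ \Longrightarrow\ d\cdot\Delta_i\le d\cdot\Delta_{i'}+2D^2.\tag{9}$$

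**Part (a).** Evaluate the circuit at $\xi$, and make every reading on a belt equal to the value of its variable. Contacts along belts are then safe by (9). It remains to place the gadget robots.

In (7), put the two belt robots on the boundaries of their pens and raise the spacer by $f_1(y)$. The two vertical separations are at least $1-y^2/2$ and $1-y'^2/2$. They are safe because $y^2+(1-y^2/2)^2\ge1$.

In (8), give the middle robot the displacement $(y_2,\frac5{12}(y_2-y_1))$. Give each chain robot the projection of this vector onto its chain. The first condition of (9) holds with equality at every chain contact except the one at $(5,12)$, where it is (8).

In output $j$, give the three robots below robot $j$ the vertical displacement $o_j/2$, and put $\Delta_j=w_j-e_2$. The top contact is safe because $\|w_j\|=1$ and $w_j\cdot(o_0,o_j)\le0$.

For large $C$, all displacements lie in $K_i\cap\delta\mathcal B$. This defines $X(\xi,w)\in\mathbf S$, and the formulas give the rationality claim.

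Along a path as in (a), every circuit variable has speed at most $7/16$. Apart from the runners and robots $1,\dots,k$, every robot then has speed at most $\sqrt5\cdot7/16<1$. The remaining speeds are at most $1$ by hypothesis.

**Part (b).** Choose one reading on each belt as its value, taking the reading at the runner for a runner coordinate. Define $\xi$ as twice the values of the input belts, and put $w_j=e_2+\Delta_j$. This is the required left inverse. By Lemma VI.2, every displacement stays in $K_i\cap2\delta\mathcal B$, which gives the first two bounds.

By (9), readings decrease by at most $2D^2$ per contact along a belt. The belt is closed, so all its readings are within $O(D^2)$ of its value. The constants here and below do not depend on $\delta$.

In (7), let $(\eta,h)$, $(0,v)$ and $(\eta',h')$ be the three displacements from bottom to top. Safety, the pens, and $\sqrt{1-\eta^2}\ge1-\eta^2/2-\eta^4$ give
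$$f_1(\eta)-\eta^4\le h-\tfrac12\eta^2-\eta^4\le v\le h'+\tfrac12\eta'^2+\eta'^4\le-f_2(\eta')+\eta'^4.\tag{10}$$
So $f_1(\eta)+f_2(\eta')\le2D^4$, and (7) holds for the belt values up to $O(D^2)$. For the second inequality of a power gate, we first take square roots to get $|\eta'|\le\psi(\eta)+2D^2$. This gives $|y'|\le\psi(y)+O(D^2)$.

In (8), let $h$ be the vertical displacement of the middle robot. Applying (9) along the two chains gives
$$5(y_2-y_1)-O(D^2)\le12h\le5(y_3-y_2)+O(D^2).\tag{11}$$

Thus every gate equation holds up to $O(D^2)$. By induction over the circuit, each belt value is within $O(D^2)$ of the value computed from $\xi$. In particular, $G(\xi)\le O(D^2)$.

In output $j$, let $h\le v+2D^2\le h'+4D^2$ be the three vertical displacements from bottom to top, and let $(\eta',h')$ be the displacement at $(0,2)$. The bottom pen gives $h\ge o_j/2-O(D^2)$. From $\|w_j\|\le1\le\|w_j-(\eta',h')\|$ we get
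$$w_j\cdot(\eta',h')\le D^2/2.\tag{12}$$
The second coordinate of $w_j$ is at least $1/2$, so $w_j\cdot(o_0,o_j)\le O(D^2)$.

It remains to bound $D$. All readings are $O(|\xi|+D^2)$. The other components of displacements are bounded on both sides by quantities of this order, by (10), (11), (12) and (9). Hence $D=O(|\xi|+D^2)$. Since $D\le2\delta$, for small $\delta$ this gives $D=O(|\xi|)$, and the two quadratic bounds follow. Finally, $\xi=0$ implies $D=0$, and then $\|w_j\|=1$. ∎

### C. Memory from the speed limit

*Proof of Lemma V.1.* Put $v=p^+-\Gamma$. By (1), almost everywhere,
$$\Gamma'\cdot v'\le1-\|\Gamma'\|^2\le\tau .$$
We have $\mathbf a\cdot v=O(\tau^{3/2})$, $\mathbf a^\perp\cdot v=O(\tau^2)$, and $\Gamma''=O(\tau^{-1/2})\mathbf a+O(\tau^{-3/4})\mathbf a^\perp$. Hence $\Gamma''\cdot v=O(\tau)$, and so $(\Gamma'\cdot v)'\le O(\tau)$.

Also $\Gamma'\cdot v=\mu\zeta+O(\tau^2)$. Integrating gives $\zeta(\tau'')-\zeta(\tau')\le O(\tau''^2)$. The same argument for $p^-$ bounds the opposite difference. ∎

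*Proof of Lemma V.2.* Let $\bar v$ be the mean of $\Gamma'$ over $[\tau',\tau]$. By scaling, the variance of the component $\mathbf a^\perp\cdot\Gamma'$ over this interval is $\kappa_0\sqrt\tau$ for an absolute constant $\kappa_0>0$. Then (1) gives $\|\bar v\|^2\le1-\kappa_0\sqrt\tau$. The chord therefore has length at most $(\tau-\tau')(1-\kappa_0\sqrt\tau/2)$. Take $\kappa=\kappa_0(1-4^{-2/3})/2$. ∎

### D. Simulating a machine

*Proof of Lemma V.3.* Counter machines compute all partial recursive functions [14], so the following procedure can be implemented. After an initial zero check on an unused counter, the machine works in rounds $l=1,2,\dots$. In round $l$ it guesses $k$ more bits, each by entering one of two designated states. It then runs program number $e$ on the arguments $e$, $l$ and the bits guessed so far.

If the program rejects, the machine enters a state with no rules. Otherwise the program returns $k$ dyadic numbers in $[0,1)$. The machine clears its outputs, writes these numbers into them starting from the least significant bit, and emits.

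Given $P$ and $m$, let $e$ be the number of the following program, which always halts. It computes $T=16^{-e-m}$ from its first argument. It reads the bits as $l$ successive bisections of $[3/2,2]^k$ in every coordinate, obtaining a closed cube with lower corner $r^l$. It rejects if this cube lies in one of the boxes produced during the first $l$ steps of the enumeration of the complement of $P$. Otherwise it returns nonnegative dyadic lower bounds on the numbers $\tan(T(r_j^l-1))$, with error at most $2^{-l}$.

Any infinite sequence of guesses gives cubes that shrink to a point $r$, with $r^l$ increasing to $r$. Some round rejects if and only if $r\notin P$. Both claims follow. ∎

*Proof of Lemma V.4.* Put $p_0=\tau\mathbf a$. We describe the rest of the path as $c$ decreases from $c_0$ to $0$.

While $c_n/4\le c\le256c_n$, bank $n\bmod2$ equals $c_nZ_n^*$, and its runners are at $\Gamma(\tau)\pm\mu\zeta\mathbf a$. Their speed is at most $1$ by (1).

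The next such interval for the same bank begins at $256c_{n+2}=c_n/16$. In between, rewrite the bank in two stages:

- While $c$ falls from $c_n/4$ to $c_n/8$, keep $\lambda=c_n$ and move every other register to its value in $c_{n+2}Z_{n+2}^*$.
- While $c$ falls from $c_n/8$ to $c_n/16$, move $\lambda$ to $c_{n+2}$.

Both moves are linear in $\tau$. Over the two stages together, each runner of the bank travels at constant velocity to its next required position. Its offset from $\Gamma$ changes by at most $\mu Qc_n\le\kappa c_n/4$. By Lemma V.2, applied with $\tau^{3/2}=c_n/4$, its speed is at most $1$.

While $c_n/2\le c\le2c_n$, put $o=c_nB_{R_n}Z_n^*$, where $R_n$ is the rule applied at step $n$. Interpolate $o$ linearly between these intervals.

All scalars are $O(\tau^{3/2})$ and have speed $O(\sqrt T)$. Every runner has derivative $\mathbf a+O(T^{1/4})$. So for large $m$, every coordinate has speed at most $7/8$, and the path extends continuously by $\xi(0)=0$.

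It remains to check $G\le0$. The runners have norm at most $\tau$, so $|\xi|\le2\tau$ for large $m$. A bank satisfies $|Z|\le Qc_n\le16Qc$ while it holds or overwrites configuration $n$. This settles (2).

While a bank is held, $H(Z)=0$, so (3) is nonpositive. The first two terms of (4) are then both positive only when $c_n/2<c<2c_n$. At those times the other bank equals $c_{n+1}Z_{n+1}^*$, and so $J(Z)=0$.

In the first stage of rewriting, $\lambda\ge4c$. In the second, $256\lambda'\le c$. Either inequality makes both (3) and (4) nonpositive. ∎

*Proof of Lemma V.5.* Let $Z_n$ be bank $n\bmod2$ at $\tau_n$, divided by $c_n$. Put
$$\epsilon_n=\tau_n^2/c_n=\sqrt{\tau_n}=4^{-n}\sqrt T .$$
We have $Z_0=Z_0^*$. We construct a legal sequence of rules $R_0,R_1,\dots$ such that
$$|Z_{i+1}-A_{R_i}Z_i|\le C_1\epsilon_i,\tag{13}$$
where $C_1$ is independent of $i$, $e$ and $m$. Suppose this has been done for $i<n$, and let $Z_i^*$ be the codes of the resulting partial run.

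*The accumulated error is small.* Summing (13) gives $\lambda_n,\lambda_n'=1+O(\sqrt T)$. It follows that $q_n=q_n^*+O(\sqrt T)$.

A counter is at most $e+i$ at step $i$. So the ratio $z_{l,i}/z_{l,i}^*$ changes by at most $C_12^{e+i+1}\epsilon_i$ in that step. Summing gives
$$z_{l,n}/z_{l,n}^*=1+O(2^e\sqrt T)=1+O(4^{-m}).$$
All these errors are as small as we wish for large $m$, uniformly in $e$ and $n$.

*A legal rule is applied.* At $\tau_n$, the first two terms of (4) exceed $c_n/2>C'\tau_n^2$. Hence $J(Z)\le C'\tau_n^2$. Let $R_n$ attain the minimum in $J$, and let $i$ be the state it leaves. Then
$$|q_n-i\lambda_n|\le C'\epsilon_n,\qquad \beta_{R_n}(Z_n)\le C'\epsilon_n.$$
The first inequality forces $i=q_n^*$. A violated precondition would give $\beta_{R_n}(Z_n^*)\ge1/2$, which the second inequality excludes. So $R_n$ is legal. The third term of $J$ gives
$$|\bar Z(\tau_n)/c_{n+1}-A_{R_n}Z_n|\le C'\epsilon_n.\tag{14}$$

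*The new configuration is held.* By (14), the registers $\lambda,\lambda'$ of $\bar Z(\tau_n)$ are within $c_{n+1}/10$ of $c_{n+1}$. Let $\tau$ decrease from $\tau_n$ to $\tau_{n+1}$. As long as both registers remain in $[c_{n+1}/2,2c_{n+1}]$, we have
$$4c-\lambda\ge2c_{n+1},\qquad256\lambda'-c\ge64c_{n+1}.$$
Both bounds exceed $C'\tau^2$, so (3) gives $H(\bar Z)\le C'\tau^2$. By (2), all registers are $O(\tau^{3/2})$. Lemma V.1 then shows that each register of $\bar Z$ has changed by only $O(\tau_n^2)=O(\epsilon_nc_{n+1})$.

For large $m$, the two registers therefore cannot reach an endpoint of $[c_{n+1}/2,2c_{n+1}]$. By continuity, the estimate holds down to $\tau_{n+1}$. Together with (14), it proves (13) for $i=n$. The constant $C_1$ comes only from $C'$ and Lemma V.1, so it is fixed before $m$ is chosen. This completes the induction.

*Outputs.* Consider the error $u_{j,n}/\lambda_n-u^*_{j,n}$. Each rule multiplies it by $1$, $\frac12$ or $0$, and by (13) adds $O(\epsilon_n)$. Clearing $u_j$ multiplies it by $0$. It is therefore $O(\sum_{i\ge n'}\epsilon_i)=O(\sqrt{\tau_{n'}})$. At an emitting step, the last term of $J$ gives
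$$o(\tau_n)/c_n=(\lambda_n,u_{1,n},\dots,u_{k,n})+O(\epsilon_n).$$
The remaining claims follow. ∎

### E. Proof of Theorem IV.1

Apply Theorem V.1 to the expression $G$ defined by (2)–(4), choosing $\delta$ with $4C\delta\le1/2$. Along any motion covered by its part (b), the first term of (2) gives $|\xi|\le2\tau+C|\xi|^2\le2\tau+|\xi|/2$. Hence
$$|\xi|\le4\tau,\qquad G(\xi)\le16C\tau^2,\qquad w_j\cdot(o_0,o_j)\le16C\tau^2.\tag{15}$$
Fix $m$ large enough for Lemma V.4, for Lemma V.5 with $C'=16C$, and so that $2\cdot16^{-m}\le\delta/C$. All choices so far depend only on $k$.

Given $P$, take $e$ and $T$ from Lemma V.3. Write unit vectors near $e_2$ as $w_j=(-\sin\rho_j,\cos\rho_j)$. Start from $x=X(\xi^e,w)$ with
$$\rho_j=2\arctan(2T/3)\in[T,4T/3].$$
The vectors $w_j$ are rational. Fractional powers in $G$ are applied only to $\tau=T$, which is a power of $1/16$. So $x$ is rational and can be computed, and $\|x_0-b_0\|=T$.

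(a) Given $r\in P$, take an infinite run that determines $r$. Follow the path of Lemma V.4 with $\tau=T-s$, and keep $\xi=0$ after time $T$.

Decrease $\rho_j$ at unit speed to $T(r_j-1)\in[T/2,T]$, which takes less than time $T$. Wait until time $T$, and then decrease $\rho_j$ to $0$ at unit speed. Up to time $T$, Lemmas V.3 and V.4 give
$$0\le o_j\le o_0\tan(T(r_j-1))\le o_0\tan\rho_j .$$
Afterwards $o=0$. So $(\xi,w)$ is always exact, and Theorem V.1(a) gives the required motion.

(b) Robot $0$ must go straight to $b_0$ at full speed, so $p_0=(T-s)\mathbf a$ for $s\le T$. By (15) and Lemma V.5, there is an infinite run. It determines a point $r\in P$.

By Lemmas V.3 and V.5, along the emitting steps we have $o_j/o_0\to\tan(T(r_j-1))$ and $\tau_n^2/o_0\to0$. Divide the last inequality of (15) by $o_0$ and pass to the limit. At time $T$ this gives
$$w_j\cdot\big(1,\tan(T(r_j-1))\big)\le0 .$$
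From time $T$ on we have $\tau=0$, so $\xi=0$ by (15), and $w_j$ stays on the unit circle. The displayed inequality says that $\rho_j\ge T(r_j-1)$ at time $T$. Since $|\dot\rho_j|\le1$, the angle remains positive throughout $[T,Tr_j)$. ∎

### F. Proofs of the corollaries

*Proof of Corollary IV.1.* No achievable vector has $t_0<T$. Hence $\varTheta_0^*(x)$ is the set of minimal points of the slice of $E(x)$ at $t_0=T$. By Theorem IV.1, this slice is
$$(TP+\mathbb R^k_{\ge0})\times\mathbb R_{\ge0}^{N-k-1},$$
which proves the first claim.

For the converse, the slice is effectively closed by Lemma VI.1. It is closed and bounded below, so each of its points lies above a minimal one. Its intersection with a rational cube containing $\varTheta_0^*(x)$ therefore has the same minimal points. Take this intersection as $P$. ∎

*Proof of Corollary IV.2.* (1) Take $k=0$ and the goal configuration $b$. Given a program, let $P$ be empty if the program halts and a point otherwise. By Theorem IV.1, all robots can arrive by time $T$ if and only if the program does not halt. Lemma VI.1 gives the reverse reduction.

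(2) Take $k=1$ and $P=[\omega,2]$, where $\omega\in[3/2,2]$ is left-computable but not computable. Use the goals of Corollary IV.1. The point $(T,T\omega,0,\dots,0)$ is Pareto optimal, and it dominates every achievable vector with $t_1>T\omega$. So the maximum is $T\omega$. Hausdorff approximations of the front, or of its transform, would compute this number.

(3) For each program $i\ge0$, request an approximation with error $2^{-i-5}$. If it returns a rational, remove from $[3/2,2]$ the open interval of radius $2^{-i-4}$ around it. The removed length is at most $1/4$. So the remaining set $P$ is nonempty and effectively closed, and it has no computable point.

By Theorem IV.1(a), robot $0$ can arrive at time $T$. If it did so along a computable motion, Lemma V.5 would make the states of an infinite run computable. Lemma V.3 would then give a computable point of $P$. ∎

*Proof of Corollary IV.3.* The admissible motions are now exactly those in Theorem IV.1(b). So one exists if and only if $P\ne\emptyset$, which proves (1). For $P=[\omega,2]$, the minimal arrival time of robot $1$ is $T\omega$. Estimates with a computable vanishing error bound would compute $\omega$. So would a computable sequence of upper bounds converging to $T\omega$, since $\omega$ is already left-computable. ∎

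## VII. Conclusion

For unit-speed discs among algebraic walls, with contact allowed, effective closedness is the only restriction on the shape of a bounded priority face of the Pareto front. Exact time-optimal planning is therefore undecidable, although feasibility is decidable. One robot that cannot slow down makes feasibility undecidable as well.

Two questions remain. We do not know whether the makespan problem is decidable for discs in a polygonal workspace, since our nonlinear gadgets need curved walls. We also do not know the smallest number of robots for which it is undecidable.

## References

[1] G. Zhao and M. Zhu, "Pareto optimal multi-robot motion planning," arXiv:1802.09099.

[2] J. T. Schwartz and M. Sharir, "On the piano movers problem II: General techniques for computing topological properties of real algebraic manifolds," *Adv. Appl. Math.*, vol. 4, 1983.

[3] J. E. Hopcroft, J. T. Schwartz, and M. Sharir, "On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the warehouseman's problem," *Int. J. Robot. Res.*, vol. 3, 1984.

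[4] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689.

[5] P. K. Agarwal, M. de Berg, B. Holmgren, A. Steiger, and M. Struijs, "Optimal motion planning for two square robots in a rectilinear environment," arXiv:2601.19147.

[6] S. de Berg, J. Gudmundsson, P. Kramer, C. Rieck, and S. Wong, "Simplified algorithms and improved bounds for motion planning," arXiv:2603.16510.

[7] P. K. Agarwal, B. Holmgren, and A. Steiger, "Near-optimal min-sum multi-robot motion planning in a planar polygonal environment," arXiv:2510.21639.

[8] J. Reif and M. Sharir, "Motion planning in the presence of moving obstacles," *J. ACM*, vol. 41, 1994.

[9] R. Ghrist and S. M. LaValle, "Nonpositive curvature and Pareto optimal coordination of robots," *SIAM J. Control Optim.*, vol. 45, 2006.

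[10] P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre, "Set-valued numerical analysis for optimal control and differential games," in *Stochastic and Differential Games*, Birkhäuser, 1999.

[11] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoret. Comput. Sci.*, vol. 138, 1995.

[12] S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, and A. Trivedi, "The reach-avoid problem for constant-rate multi-mode systems," arXiv:1707.04151.

[13] W. Vega-Brown and N. Roy, "Task and motion planning is PSPACE-complete," in *Proc. AAAI*, 2020.

[14] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[15] E. Asarin and O. Maler, "Achilles and the tortoise climbing up the arithmetical hierarchy," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[16] M. Abrahamsen, T. Miltzow, and N. Seiferth, "Framework for ∃ℝ-completeness of two-dimensional packing problems," in *Proc. FOCS*, 2020.

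[17] R. Connelly, "Rigid circle and sphere packings I: Finite packings," *Structural Topology*, vol. 14, 1988.

[18] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[19] K. Weihrauch, *Computable Analysis*, Springer, 2000.

[20] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
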